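# Random Points in Normed Spaces: the Price of Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean operator norm of a matrix with $m$ independent columns obeys the same bound whether the marginals of the columns are subgaussian, subexponential, or merely bounded in $L^p$ for some $p>2$. For columns in an arbitrary normed space, with a Rademacher average in place of the longest column, we show that these hypotheses cost factors $1$, $\sqrt{\log\log m}$ and $\sqrt{\log m}$ respectively, and that these factors are optimal. The last one is needed even in spaces of type 2. The example also shows that 2-smoothness cannot be weakened to type 2 in Talagrand's extension of Bourgain's $\Lambda(p)$ theorem.

Let $x_1,\dots,x_m$, $m\ge16$, be independent random vectors in a real finite-dimensional normed space $X$ with dual unit ball $B^*$. Define $A:\ell_2^m\to X$ by $Aa=\sum a_ix_i$. We consider the following hypotheses, imposed for all $i$ and all $f\in B^*$:

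$$(\psi_\alpha)\quad \mathbb E\exp|f(x_i)|^\alpha\le2,\qquad\qquad (L_p)\quad \mathbb E|f(x_i)|^p\le1 .$$

Bourgain closes [3] by remarking that, for square matrices and Euclidean $X$, $(\psi_1)$ gives the same bound as $(\psi_2)$, namely one of the form $\|A\|\lesssim\max\|x_i\|+\sqrt m$. Tikhomirov [12] showed that, for identically distributed isotropic vectors, $(L_p)$ with $p>2$ is enough. Does this indifference to the tails survive a change of norm?

Write $|a|$ for the Euclidean norm and $\varepsilon_i$ for independent random signs, and put

$$R=\max_{|a|\le1}\ \mathbb E_\varepsilon\Big\|\sum\varepsilon_ia_ix_i\Big\| .$$

We always have $\max\|x_i\|\le R\le\|A\|$. If $X$ has type 2 with constant $T$, that is, $\mathbb E\|\sum\varepsilon_iz_i\|^2\le T^2\sum\|z_i\|^2$ for all $z_i\in X$, then $R\le T\max\|x_i\|$. Constants $c,C>0$ never depend on the dimension. Unless called absolute, they may depend on $\delta,p,\alpha$.

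**Proposition 1.** *Let $\delta>0$. In every normed space, with probability $>1-\delta$,*

$$\|A\|\le C(\lambda R+\sqrt m),\qquad \lambda=\begin{cases}1&\text{under }(\psi_2),\\ \sqrt{\log\log m}&\text{under }(\psi_\alpha),\ 1\le\alpha<2,\\ \sqrt{\log m}&\text{under }(L_p),\ 2<p<\infty.\end{cases}\tag{1}$$

*For each such $\alpha<2$ or $p$, and all large $m$, there are a space and i.i.d. symmetric vectors satisfying the hypothesis, with $R\le C\sqrt m$ always and $\|A\|\ge c\lambda\sqrt m$ with probability tending to $1$. In the case $(L_p)$, the type 2 constants of these spaces are bounded by an absolute constant.*

The last assertion comes from a stronger deterministic fact.

**Proposition 2.** *There is an absolute constant $C$ with the following property. For $0<\theta<1$ and $N>N(\theta)$, some space with type 2 constant at most $C$ has a normalized basis $u_1,\dots,u_N$ such that*

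$$C^{-1}|a|\le\Big\|\sum a_iu_i\Big\|\le C\sqrt{\log N}\,|a|\quad\text{for all }a,\tag{2}$$

*while every set of at least $N^\theta$ indices supports a vector $a\ne0$ with*

$$\Big\|\sum a_iu_i\Big\|\ge c(\theta)\sqrt{\log N}\,|a| .\tag{3}$$

In a 2-smooth space, by Talagrand's theorem [11], most subsets of size $N^\theta$ of a normalized system with (2) satisfy $\|\sum a_iu_i\|\lesssim|a|$. Here no subset of that size improves on the order in (2).

We also obtain the sample size needed to approximate the inertia tensor under type 2 and $(L_p)$. Below, $n$ takes over the role of the dimension in [3]. In contrast with the Euclidean case [1, 12], one logarithm stays.

**Corollary.** *Let $X$ have type 2 with constant $T$. Let the $x_i$ be copies of a vector $x$ satisfying $(L_p)$, $p>2$, and $\|x\|\le\sqrt n$, $n\ge2$. If $m\ge C(T,p,\delta)\,n\log n$, then with probability $>1-\delta$*

$$\sup_{f\in B^*}\Big|\frac1m\sum f(x_i)^2-\mathbb Ef(x)^2\Big|<\delta .\tag{4}$$

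*For every $p>2$ there are examples with $T$ absolute in which, for $m\le c\,n\log n$, the left side is at least $2$ with probability tending to $1$ as $n\to\infty$.*

For comparison, we show that smoothness removes the loss.

**Proposition 3.** *Suppose that $\frac12\|\cdot\|^2$ has a $K$-Lipschitz derivative $X\to X^*$ and that $(L_p)$ holds, $p>2$. Then, with probability $>1-\delta$,*
$$\|A\|\le C(K,p,\delta)\big(\max\|x_i\|+\sqrt m\big).$$

We begin with two probabilistic lemmas. For $f\in X^*$, let $f_1^*\ge f_2^*\ge\cdots$ be the numbers $|f(x_i)|$ in decreasing order, followed by zeros. Thus $\|A\|^2=\sup_{B^*}\sum_k(f^*_k)^2$. Given $p>2$, fix $0<\eta<1$ with $\beta=(1+\eta)/p<1/2$. All choices of functionals are made measurably.

**Lemma 1.** *Assume $(L_p)$. For each $k\le m$, let $\mathcal F_k$ consist of at most $(em/k)^{\eta k}$ random elements of $B^*$, each a function of a fixed set of at most $k$ of the $x_i$. With probability $>1-\delta$, we have $f^*_{2k}\le C(m/k)^\beta$ for all $k$ and all $f\in\mathcal F_k$.*

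*Proof.* If $f^*_{2k}>t$, then $|f(x_i)|>t$ at $k$ points on which $f$ does not depend. This has probability at most $(em/k)^kt^{-pk}$. With $t=C_1(em/k)^\beta$, the sum over all $k$ and $f$ is at most $\sum_kC_1^{-pk}$, which is less than $\delta$ for large $C_1$. □

We shall use symmetrization and contraction in the following form [7, Lemma 6.3 and Theorem 4.12]. If $y_1,\dots,y_l$ are bounded i.i.d. vectors in $X$, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then

$$\mathbb E\sup_{g\in B^*}\Big|\frac1l\sum_j\phi(g(y_j))-\mathbb E\phi(g(y_1))\Big|\le\frac4l\,\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\| .\tag{5}$$

**Lemma 2.** *Assume $(L_p)$. With probability $>1-\delta$,*

$$f_k^*\le C\big(Rk^{-1/2}+(m/k)^\beta\big)\qquad\text{for all }f\in B^*,\ k\le m.\tag{6}$$

*Proof.* For nonempty $I\subset\{1,\dots,m\}$, let $g_I\in B^*$ maximize $\min_{i\in I}|g(x_i)|$ and depend only on $(x_i)_{i\in I}$. Fix $0<\kappa<1$ with $\kappa\log(e/\kappa)\le\eta$. For $1/\kappa\le k\le m/4$, put $l=\lfloor\kappa k\rfloor$ and $\mathcal F_k=\{g_I:|I|\le l\}$. This family has at most $(em/l)^l\le(em/k)^{\eta k}$ members. Fix a sample for which the conclusion of Lemma 1 holds.

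Let $f\in B^*$ and suppose that $t=f^*_{4k}>16R/\sqrt l$. Take a set $E$ of $4k$ indices with $|f(x_i)|\ge t$. Draw $i_1,\dots,i_l$ independently and uniformly from $E$, and write $\sum_j\varepsilon_jx_{i_j}=\sum_i\mu_ix_i$. The law of $\mu$ is invariant under changes of sign of the coordinates, and $\mathbb E|\mu|^2=l$. Hence this sum has expected norm at most $R\sqrt l$.

Apply (5) with $\phi(u)=\min(|u|,t)$. For $I=\{i_1,\dots,i_l\}$ we have $\phi(g_I(x_i))=t$ on $I$, because $f$ competes in the definition of $g_I$. So, for some outcome $I$,

$$\frac1{4k}\sum_{i\in E}\phi(g_I(x_i))\ge t-\frac{4R}{\sqrt l}\ge\frac{3t}4 .$$

Then $|g_I(x_i)|\ge t/2$ on at least half of $E$, and $t\le2(g_I)^*_{2k}\le C(m/k)^\beta$. This proves (6) at the ranks $4k$. The other ranks follow from monotonicity and $f_1^*\le R$. □

Summing (6) gives, for all sets $E$ and all signs,

$$\Big\|\sum_{i\in E}\pm x_i\Big\|\le C(R+\sqrt m)\,|E|^{1/2}.\tag{7}$$

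Thus an estimate for subset sums, as in Lemma 2 of [3], holds in every norm. The geometry enters when one passes to arbitrary coefficients.

We turn to the construction. A *tree* is a finite set $\mathcal T$ of nonempty sequences (vertices) of length at most $J$, closed under taking nonempty initial parts (ancestors). Length is called *depth*. A *segment* is a chain of vertices of consecutive depths, with the shortest at the top. A *branch* is a segment with $J$ vertices.

Let $\Omega$ be a finite set, and suppose that each vertex $v$ of depth $j$ carries a set $E_v\subset\Omega$ with $|E_v|\ge2^j$. For $z\in\mathbb R^\Omega$ and a segment $I$, put

$$h_v=|E_v|^{-1/2}1_{E_v},\qquad z(v)=\langle h_v,z\rangle,\qquad z(I)=\sum_{v\in I}z(v).$$

Fix an integer $b\ge1$ and let $\ell_s=bs^4$ for $s=1,2,\dots$. Let $I^{(s)}$ be what remains of $I$, possibly nothing, when its top $\ell_s$ vertices are deleted. An *$s$-family* is a collection of at most $2^s$ pairwise disjoint segments.

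**Lemma 3.** *Suppose that for every $s$, every $s$-family $\mathcal I$ and every $z$,*

$$\sum_{I\in\mathcal I}\ \sum_{v\in I^{(s)}}z(v)^2\le\ell_s|z|^2.\tag{8}$$

*Then $\mathbb R^\Omega$ has a norm with type 2 constant at most $C$ such that*

$$|z|\le\|z\|\le C\sqrt J\,|z|,\qquad\|e_\omega\|\le C,\qquad|z(I^{(1)})|\le2b^2\|z\|\tag{9}$$

*for all $z$, all $\omega\in\Omega$ and all segments $I$. The constants here and in the proof are absolute.*

*Proof.* Taking the maximum over $s$-families, define

$$V_s(z)=\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}z(I^{(s)})^2\Big)^{1/2},\qquad\|z\|=|z|+b^{-2}\Big(\sum_{s\ge1}2^{-s/2}V_s(z)^2\Big)^{1/2}.$$

By Cauchy–Schwarz and (8), $V_s(z)^2\le J\ell_s|z|^2$. In the same way, the vertices of depth at most $s$ contribute at most $(s\ell_s)^{1/2}$ to $V_s(e_\omega)$. The deeper ones contribute at most $2^{s/2}\sum_{j>s}2^{-j/2}\le C$. Since also $|z(I^{(1)})|\le V_1(z)$, we have (9).

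To prove type 2, fix finitely many vectors $z_\nu$ with $\sum|z_\nu|^2=1$, and set

$$G=\sum\varepsilon_\nu z_\nu,\qquad W_r^2=\sum V_r(z_\nu)^2,\qquad\sigma(I)^2=\sum z_\nu(I)^2 .$$

Let $\zeta=(\sum z_\nu^2)^{1/2}$ coordinatewise, so that $|\zeta|=1$. Let $H$ be the Euclidean norm of the vector $G^2/\zeta$, with $0/0=0$. Then $\mathbb E|G|^2=1$ and $\mathbb EH^2\le3$. Since $h_v\ge0$, Cauchy–Schwarz gives

$$|G(v)|\le(\zeta(v)H)^{1/2}.\tag{10}$$

*Marking the tree.* Put $\tau_r=2^{-r}\ell_r$. Call a segment $I$ *$r$-heavy* if $\sigma(I^{(r)})^2>2^{-r}W_r^2$, or if $\zeta(v)^2>\tau_r$ for some $v\in I^{(r)}$. A disjoint collection contains fewer than $2^r$ segments of the first kind, by the definition of $W_r$. It contains fewer than $2^r$ of the second kind, by (8) applied to $\zeta$.

Among the $r$-heavy segments containing no marked vertex, choose one whose top is deepest, mark its top, and repeat. The chosen segments are disjoint, since a later one meeting an earlier one would contain the top of the latter. We obtain a set $P_r$ of fewer than $2^{r+1}$ vertices meeting every $r$-heavy segment.

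Choose $r_*\ge1$ with $2^{r_*}\ge|\mathcal T|$ and put $M_{r_*}=\mathcal T$. Given $M_r$ with $r\ge2$, divide it into four classes according to the number of ancestors in $M_r$, modulo 4. Let $M_{r-1}$ be the union of the smallest class and $P_1,\dots,P_{r-1}$. Put $M_0=\varnothing$. By induction,

$$M_{r-1}\subset M_r,\qquad P_r\subset M_r,\qquad|M_r|\le8\cdot2^r.$$

Moreover, a segment missing $M_{r-1}$ contains at most 16 vertices of $M_r$ (at most 3 if $r\ge2$). None of these sets depends on the signs $\varepsilon_\nu$.

For $v\in M_r$, the *link of order $r$* at $v$ is the longest segment $L$ with bottom $v$ that contains no other vertex of $M_r$. Its *core* is $\Gamma=(L\setminus\{v\})^{(r)}$. As $L\setminus\{v\}$ is not $r$-heavy, $\sigma(\Gamma)\le2^{-r/2}W_r$. Summing over all links of order $r$, we get from Khintchine's inequality

$$Z_r:=\Big(\sum G(\Gamma)^6\Big)^{1/6},\qquad\|Z_r\|_{L^6}\le C2^{-r/3}W_r.\tag{11}$$

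*Decomposing a segment.* Given a segment $I$, let $I_r$ be the part of $I$ strictly below its first vertex in $M_r$, down to and including its last vertex in $M_r$. It is empty if $|I\cap M_r|\le1$. The sets $I_r$ increase from $\varnothing$ to $I$ minus its top, and $I_r\setminus I_{r-1}$ is a disjoint union of at most 32 links of order $r$. Call a vertex of $I$ *exceptional* if it lies in none of the cores of these links.

For each $r$, at most $Cbr^5$ exceptional vertices satisfy $\zeta(v)^2>\tau_r$. Indeed, the top and the links of order at most $r$ supply at most $1+32r(\ell_r+1)$ exceptional vertices. Any others lie in $I\setminus I_r$, which consists of at most one vertex of $M_r$ and at most two segments missing $M_r$. Neither segment is $r$-heavy, so each has at most $\ell_r$ vertices with $\zeta(v)^2>\tau_r$.

Fix $s$. Apply Cauchy–Schwarz to the exceptional vertices with $\zeta(v)^2>\tau_{2s}$. Every other exceptional vertex has $\zeta(v)=0$, or $\tau_{r+1}<\zeta(v)^2\le\tau_r$ for some $r\ge2s$, and there we use (10). Since $\sum_{r\ge2s}br^5\tau_r^{1/4}\le Cb^2s^62^{-s/2}$,

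$$\sum_{v\text{ exceptional}}|G(v)|\le C\Big(bs^5\sum_{v\in I}G(v)^2\Big)^{1/2}+Cb^2s^62^{-s/2}H^{1/2}.\tag{12}$$

*Summation.* Let $\mathcal I$ be an $s$-family, and decompose each segment $I^{(s)}$, $I\in\mathcal I$, as above. The links of order $r$ that occur are distinct. There are at most 32 in each segment and at most $C2^{\min(r,s)}$ in all. Hölder's inequality for the cores, and (12) and (8) for the rest, give

$$V_s(G)\le C\sum_{r\le r_*}2^{\min(r,s)/3}Z_r+Cb^2s^6\big(|G|+H^{1/2}\big).$$

By (11),

$$2^{-s/4}\|V_s(G)\|_{L^2}\le C\sum_r2^{-|r-s|/12}\,2^{-r/4}W_r+Cb^2s^62^{-s/4}.$$

Taking $\ell_2$ norms in $s$ and using Young's inequality, we conclude that

$$\mathbb E\|G\|^2\le C+Cb^{-4}\sum_r2^{-r/2}W_r^2\le C\sum_\nu\|z_\nu\|^2.\qquad\square$$

Condition (8) asks that the set $E_v$ nearly identify the remote ancestors of $v$. The next lemma achieves this with sets that only double in size at each step.

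**Lemma 4.** *Let $0<\theta<1$. There is $b=b(\theta)$ such that, for large $N$ and $J=\lfloor(\theta/20)\log_2N\rfloor$, some tree on $\Omega=\{1,\dots,N\}$ satisfies (8) and has the following property. For every $S\subset\Omega$ with $|S|\ge N^\theta$, there is a branch whose sets $E_v$ are pairwise disjoint subsets of $S$.*

*Proof.* Put $k_j=2^{J+j}\le N^{\theta/10}$ for $j\le J$. Consider all sequences $v=(E_1,\dots,E_j)$ of subsets of $\Omega$ with $|E_l|=k_l$. At most $N^{2k_j}$ of them have length $j$. For $1\le i\le\log_2J$, put

$$\pi_i=N^{-\theta/(10i^2)},\qquad r_i=\lceil20i^2/\theta\rceil .$$

Form random sets $D_i(v)\subset\Omega$ by including each point with probability $\pi_i$, all choices being independent. For large $N$ we can fix an outcome such that, for all $i$ and $j$:

(a) for any $r_i$ distinct sequences of length $j$, the sets $D_i(v)$ have fewer than $3r_ik_j$ common points;

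(b) for any $S'\subset\Omega$ with $|S'|\ge N^{\theta/2}$, fewer than $N$ sequences $v$ have $|S'\cap D_i(v)|<\pi_i|S'|/2$.

Indeed, for given $i,j$, (a) fails with probability at most $N^{2k_jr_i}(N\pi_i^{r_i})^{3r_ik_j}\le N^{-r_ik_j}$. For given $i$, Chernoff's bound shows that (b) fails with probability at most

$$2^N\big(JN^{2k_J}\exp(-N^{2\theta/5}/8)\big)^N.$$

The sum of all these bounds tends to 0.

Let $\mathcal T$ consist of the sequences $(E_1,\dots,E_j)$ such that

$$E_l\subset D_i(E_1,\dots,E_{l-2^i})\qquad\text{whenever }2\le2^i<l\le j,\tag{13}$$

and let $E_v$ be the last term of $v$.

Given $S$, take disjoint subsets $S_1,\dots,S_J$ of size $\lfloor N^\theta/J\rfloor$. We choose $E_j\subset S_j$ successively. After choosing $E_j$, we replace each $S_{j+2^i}$ with $j+2^i\le J$ by its intersection with $D_i(E_1,\dots,E_j)$, and we require that a proportion at least $\pi_i/2$ survive. Each set is cut at most once for each $i$, and $\prod_i(\pi_i/2)\ge N^{-\theta/6}/J$. So all the sets keep at least $N^{\theta/2}$ points. By (b), the requirement excludes fewer than $NJ$ choices of $E_j$, out of at least $(N^{2\theta/5})^{k_j}$. The process therefore produces the desired branch.

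It remains to check (8). Let $\mathcal I$ be an $s$-family; we may assume $\ell_s<J$. Choose $i$ with $\ell_s/2<2^i\le\ell_s$. If $b(\theta)$ is large, then $r_i\le\sqrt b\,s^2$ for every $s$. Let $U_j$ be the set of vertices of depth $j$ in the segments $I^{(s)}$, and put $T_jz=(z(v))_{v\in U_j}$.

We have $|U_j|\le2^s$. The members of $U_j$ have distinct ancestors at depth $j-2^i$, because these ancestors lie in disjoint segments. By (a) and (13), the set $F$ of points belonging to at least $r_i$ of the sets $E_v$, $v\in U_j$, satisfies

$$|F|\le2^{sr_i}\cdot3r_i\,2^{-\ell_s/2}k_j.$$

Splitting $z$ into its parts off and on $F$, we obtain, for large $b$,

$$\|T_j\|^2\le2r_i+2\cdot2^s|F|/k_j\le3r_i .$$

Vertices of depths $j$ and $l$ have $\langle h_v,h_{v'}\rangle\le2^{-|j-l|/2}$. Hence $\|T_jT_l^*\|\le\min(3r_i,2^{s-|j-l|/2})$. By Schur's test, the best constant in (8) is at most

$$\max_j\sum_l\|T_jT_l^*\|\le Csr_i\le C\sqrt b\,s^3\le\ell_s,$$

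where $C$ is absolute and $b$ is large. □

*Proof of Proposition 2.* Apply Lemma 3 to the tree of Lemma 4, and put $u_i=e_i/\|e_i\|$. Since $1\le\|e_i\|\le C$, (9) gives (2). Given $S$, let $I$ be the branch supplied by Lemma 4 and let $z=\sum_{v\in I}h_v$. This vector is supported on $S$, and $|z|=\sqrt J$. Also $z(I^{(1)})=J-b$, so $\|z\|\ge(J-b)/(2b^2)$. This is (3). □

*Proof of Proposition 1.* Under $(L_p)$, (1) follows by squaring (6) and summing over $k$.

The hypotheses $(\psi_\alpha)$, $\alpha\ge1$, imply $(\psi_1)$ and $(L_4)$ after division of the $x_i$ by a constant. Fix $a$ with $|a|\le1$. Put $S_\pm=\sum_{\varepsilon_i=\pm1}a_ix_i$, and let $g\in B^*$ be a function of $S_+$ with $g(S_+)=\|S_+\|$. Since $Aa=2\mathbb E_\varepsilon S_+$,

$$\|Aa\|\le2\mathbb E_\varepsilon\, g(S_+-S_-)+2Y_a\le2R+2Y_a,\qquad Y_a=\mathbb E_\varepsilon\, g(S_-).$$

For fixed signs, $g$ is independent of the points in $S_-$. Minkowski's inequality and the moment form of Bernstein's inequality therefore give, for $r\ge1$,

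$$\|Y_a\|_{L^r}\le C\big(\|a\|_1+\sqrt r+r\|a\|_\infty\big).$$

Here $\|a\|_1$ accounts for the means. Under $(\psi_2)$ the last term may be omitted.

For $k\le k'\le m$, let $\Sigma(k,k')$ be the set of vectors with at most $k'$ nonzero entries, $|a|\le1$ and $\|a\|_\infty\le k^{-1/2}$. Its section by a coordinate subspace of dimension $k'$ is a symmetric convex body, which has a $\frac12$-net of at most $5^{k'}$ points in its own norm. Together these nets have at most $e^r$ points, where $r=k'\log(5em/k')\ge\log(5em)$. By Markov's inequality, with probability at least $1-(e/\Lambda)^r$,

$$\sup_{\Sigma(k,k')}\|Aa\|\le4R+C\Lambda\big(\sqrt r+r/\sqrt k\big).\tag{14}$$

Under $(\psi_2)$ the term $r/\sqrt k$ is absent, and the choice $k=1$, $k'=m$ proves (1).

Under $(\psi_1)$, put $\rho_l=2^{1-(3/2)^l}$ and $k_l=\lceil m\rho_l\rceil$ for $l\ge0$. The first index $l_*$ with $k_{l_*}=1$ is at most $C\log\log m$. Taking $\Lambda=\Lambda(\delta)$ large, we may assume (6), and also (14) for all pairs $(k,k')=(k_{l+1},k_l)$ with $l<l_*$. For such a pair, $r\le Cm\rho_l\log(e/\rho_l)$ and $k\ge cm\rho_l^{3/2}$. The right side of (14) is then at most $4R+C\sqrt m\,\rho_l^{1/5}$.

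For $f\in B^*$, let $s_l^2=\sum_{k<j\le k'}(f_j^*)^2$. If $s_l\le\sqrt k f_k^*$, we bound it by (6). Otherwise, the vector with entries $f(x_i)/s_l$ at the indices of these ranks, and zeros elsewhere, lies in $\Sigma(k,k')$. It satisfies $f(Aa)=s_l$, so (14) applies. In both cases $s_l\le C(R+\sqrt m\,\rho_l^{\,c})$. Hence

$$\sum_j(f_j^*)^2\le R^2+\sum_{l<l_*}s_l^2\le C(R^2\log\log m+m),$$

which completes the proof of (1).

*Optimality under $(L_p)$.* For large $n$, apply Proposition 2 with $N=\lceil n^p\rceil$ and $\theta=1/(2p)$. Let $x$ be uniform on the vectors $\pm\sqrt n\,u_i$. By (2), for $f\in B^*$,

$$\mathbb E|f(x)|^p\le n^{p/2}N^{-1}\sum f(u_i)^2\le Cn^{p/2}N^{-1}\log N\le1 .$$

Type 2 gives $R\le C\sqrt n$. If $n/3\le m\le n\log n$, the $m$ sampled indices are distinct with probability at least $1-m^2/N\to1$. In that case (3) gives

$$\|A\|^2\ge c\,n\log n.\tag{15}$$

Now take $n=m$.

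*Optimality under $(\psi_\alpha)$.* Write $[k]=\{1,\dots,k\}$. Put $d=4/(2-\alpha)\ge4$, $J=\lfloor\log\log m/(2\log d)\rfloor$ and $q=2^J$. For $j\le J$, put

$$t_j=(\log m)^{d^{J-j}},\qquad k_j=\lceil m/t_j^2\rceil,\qquad n_j=\lceil\exp t_j^\alpha\rceil .$$

Then $q\le(\log m)^{1/4}$ and $\log m\le t_j\le m^{o(1)}$; in particular $k_j\ge2^j$. Let $\Omega$ be the disjoint union of the sets $\Omega_j=[k_j]\times[q]\times[n_j]$. The tree consists of all sequences $(\xi_1,\dots,\xi_j)$ with $\xi_i\in[n_i]^{k_i}$.

The logarithm of the number of sequences of length $j-1$ is at most

$$Cm\sum_{i<j}t_i^{\alpha-2}\le Cmt_j^{-4}=o(k_j/q).$$

Two random words in $[q]^{k_j}$ agree in more than $2k_j/q$ places with probability at most $e^{-k_j/(3q)}$. We can therefore assign a word $w_u\in[q]^{k_j}$ to each sequence $u$ of length $j-1$ so that no two agree in more than $2k_j/q$ places. For $v=(u,\xi_j)$, set

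$$E_v=\{(i,w_u(i),\xi_j(i)):i\in[k_j]\}\subset\Omega_j .$$

The vectors $h_v$ of different depths are orthogonal. Those of equal depth with different parents have inner product at most $2/q$. For $s<J$, the Gram matrix of the vectors in (8) thus has row sums at most 3, and for $s\ge J$ the sum in (8) is empty. So (8) holds with $b=3$.

Let $\|z\|_0=\max|z(I^{(1)})|$, the maximum being over branches. Let $X$ be the quotient of $\mathbb R^\Omega$ by the kernel of this seminorm. Take $x=\pm\sqrt m\,e_\omega$, where the sign is random, $j$ is uniform in $[J]$, and $\omega$ is uniform in $\Omega_j$. By (9), $\|\cdot\|_0$ is dominated by 18 times the type 2 norm of Lemma 3. Hence $R\le C\sqrt m$.

Each functional $f(z)=z(I^{(1)})$ satisfies

$$\mathbb E\exp|f(x)|^\alpha\le1+\sum_j\frac{\exp t_j^\alpha}{Jn_j}\le2.$$

As $B^*$ is the absolutely convex hull of these functionals, $(\psi_\alpha)$ holds.

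There are at most $Jqm$ fibres $\{i\}\times\{w\}\times[n_j]$. The sample misses a given one with probability at most $\exp(-(\log m)^2/(2Jq))$, so it meets all of them with probability tending to 1. We can then choose $\xi_1,\xi_2,\dots$ in turn to obtain a branch $I$ whose sets $E_v$ consist of sampled points. Thus $\sqrt m\sum_{v\in I}h_v=Aa$ for some $a$ with $|a|=\sqrt J$, and $\|Aa\|_0\ge(J-3)\sqrt m$. It follows that $\|A\|\ge c\sqrt{m\log\log m}$. □

*Proof of the Corollary.* Write $f^2=\min(f^2,\tau^2)+(f^2-\tau^2)_+$. By (5) and type 2, the first part contributes at most $8\tau T\sqrt{n/m}$ in expectation to (4). The second part has mean at most $\tau^{2-p}$. By (6), with probability $>1-\delta/2$, its empirical mean is at most

$$CT^2\,\frac{n\log m}m+\int_0^1(Cu^{-2\beta}-\tau^2)_+\,du$$

for all $f\in B^*$. Choose $\tau$ large, then $m/(n\log n)$ large, and apply Markov's inequality to the first part.

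For the converse, use the example leading to (15), in which $\mathbb Ef(x)^2\le1$. If $m\le n/3$, then $\|A\|^2\ge n\ge3m$. If $n/3\le m\le c'n\log n$ with $c'$ small, (15) again gives $\|A\|^2\ge3m$. □

*Proof of Proposition 3.* Write $\Phi=\frac12\|\cdot\|^2$, so that $\|\Phi'(u)\|=\|u\|$. The inequality $\Phi(u+v)\le\Phi(u)+\Phi'(u)v+K\Phi(v)$ shows that $X$ has type 2 with constant $\sqrt K$. It is therefore enough to bound $\|A\|$ by a multiple of $Q=R+\sqrt m$.

Let $h=\lfloor\log_2m\rfloor$. Group the coordinates of a unit vector by their ranks $[2^j,2^{j+1})$ in absolute value, round them up, and use convexity. This gives $\|A\|\le\max\|Aa\|$, the maximum being over

$$a=\sum_{j=0}^h\gamma_j2^{-j/2}\xi_j,\qquad\gamma_j\in\{1,\tfrac12,\dots,2^{j-h}\},\qquad\sum\gamma_j^2\le14,$$

where the $\xi_j\in\{0,\pm1\}^m$ have disjoint supports of size at most $2^j$. Put $y_j=\gamma_j2^{-j/2}A\xi_j$, $g_j=\Phi'(y_0+\dots+y_j)$ and $g_{-1}=0$. Assume (6). By (7), $\|y_j\|\le C\gamma_jQ$, and so

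$$\|g_i\|\le C\|A\|,\qquad\|g_j-g_i\|\le CKQ\sum_{i<l\le j}\gamma_l .$$

The functional $g_i$ depends on fewer than $2^{i+1}$ points. The number of choices for $(\gamma_l,\xi_l)_{l\le i}$ is at most

$$\prod_{l\le i}(h-l+1)(2em/2^l)^{2^l}\le(em/2^i)^{C2^i}.$$

Let $i(k)$ be the largest $i\ge0$ with $C_02^i\le k$, or $-1$ if there is none. For $C_0$ large, Lemma 1 applies to the families of normalized functionals $g_{i(k)}$. Assume its conclusion as well.

For $r\le2^j$, take $k=\lfloor r/3\rfloor$ and $i=i(k)$. If $i\ge0$, use $(g_j)^*_r\le(g_i)^*_{2k}+(g_j-g_i)^*_k$. If $i=-1$, apply (6) directly. In both cases

$$(g_j)^*_r\le C\|A\|(m/r)^\beta+CKQ^2r^{-1/2}\sum_{i<l\le j}\gamma_l .$$

Note that $i<l$ forces $r\le C2^l$. By the convexity of $\Phi$,

$$\begin{aligned}\Phi(Aa)&\le\sum_jg_j(y_j)\le\sum_j\gamma_j2^{-j/2}\sum_{r\le2^j}(g_j)_r^*\\&\le C\|A\|\sqrt m\sum_j(2^j/m)^{1/2-\beta}+CKQ^2\sum_{l\le j}\gamma_j\gamma_l2^{(l-j)/2}.\end{aligned}$$

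Both sums are bounded. Hence $\|A\|^2\le C\|A\|\sqrt m+CKQ^2$, and the result follows. □

**Remark 1.** The nearest earlier results for non-Euclidean norms use chaining. Besides [11], the papers [5] and [4] obtain the sample size $n\log n$ under smoothness assumptions, with no moments beyond the second. Mendelson [9] treats arbitrary classes of functions of bounded $\psi_1$ diameter, but in terms of the chaining functional $\gamma_2$ of the $\psi_2$ metric rather than $R$.

Proposition 3 is a common form of known theorems, and is included to show where smoothness is used. For Euclidean $X$ it gives Theorem 3 of [12]. For a bounded orthonormal system of $N$ functions in $L^p$ and $m\sim N^{2/p}$, it gives the $\Lambda(p)$ theorem of [2], since $(L_p)$ then follows from the Hausdorff–Young inequality. Its decomposition by coefficient size is in the tradition of [2] and [1].

Several other ideas are borrowed. Norming one half of a sum and testing on the other half is the decoupling of [3]. The subsampling in Lemma 2 is a sample compression argument, related to Maurey's empirical method and to the sparsifying lemma of [12]. Sets that encode their predecessors go back to Maurey and Rosenthal [8]. Their code uses cardinalities, which forces very rapid growth, whereas (13) reaches depth of order $\log N$. The norm of Lemma 3 is modelled on the variation spaces used by Pisier and Xu [10] to obtain James's nonreflexive spaces of type 2 [6]. Here it is carried by a tree of overlapping sets.

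**Remark 2.** One case is not settled. For spaces of type 2 under $(\psi_1)$, Proposition 1 gives $\|A\|\lesssim\sqrt{\log\log m}\,\max\|x_i\|+\sqrt m$. We have no uniform bound on the type 2 constant of the $(\psi_\alpha)$ example above, and we do not know whether the iterated logarithm is needed in this case.
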